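\documentclass[letterpaper,11pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Pointwise Strong Divergence for Thresholded and Quantized Sampling Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Shannon sampling series and its Hilbert transform for signals in the
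Paley--Wiener space $\PW_\pi^1$ whose samples are thresholded or quantized. At a fixed
time, divergence was known along special sequences of thresholds, so a threshold adapted
to the signal could still have succeeded. We construct real signals for which it cannot.
The modulus of the series tends to infinity along all thresholds $\delta\to0$, faster than
any prescribed monotone function of $\delta$, at every non-integer time, and at every time
in the case of the Hilbert transform. For complex signals the thresholded Shannon series
can diverge in this way however ties are broken. So can the oversampled approximation of
the Hilbert transform, for every fixed kernel of the standard class. Soft thresholding can
diverge arbitrarily fast along a subsequence. In the other direction, we prove that for
real signals smooth averages over the threshold are $O(\delta^{-1}\log(1/\delta))$ at every
fixed time.
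\end{abstract}

\section{Introduction}

A digital system does not receive the exact samples of a bandlimited signal. Small samples
are discarded and the others are rounded. One expects the resulting error to disappear when
the threshold or the quantizer step is made small, or at least when it is made small in a
way that suits the signal.

Boche and M\"onich \cite{BM15} examined what such adaptivity can achieve in the
Paley--Wiener space $\PW_\pi^1$. They proved that the peak value of several sampling series
can diverge strongly, that is, along every subsequence. One of these series is the Hilbert
transform of the thresholded Shannon series. At a fixed time they found the opposite
behavior: if the series is truncated by index, then a suitable subsequence converges, for
every stable linear time-invariant (LTI) system.

This paper treats the remaining combination, thresholding at a fixed time. We show that
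their positive result does not extend to it, and that their divergence result can be
strengthened from the peak value to every single time instant. The divergence can be
arbitrarily fast in terms of the threshold. It occurs for quantization as well, and, between
the sampling points, for the Shannon series itself. We also prove an upper bound, which
shows that for real signals such fast divergence of a thresholded series requires jumps from
one sign to the other.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:prob} formulates the
questions and reviews earlier work. The results are in Sections
\ref{sec:shannon}--\ref{sec:avg}. The examples rest on one construction, which is carried
out in Section~\ref{sec:blocks}.

\section{Notation}\label{sec:not}

The space $\PW_\sigma^1$ consists of the functions
$f(t)=\frac1{2\pi}\int_{-\sigma}^{\sigma}\hat f(\omega)\exp(\iu\omega t)\dd\omega$ with
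$\hat f\in L^1$. The Hilbert transform $H$ multiplies $\hat f$ by $-\iu\sgn\omega$. We write
$\sinc t=\sin(\pi t)/(\pi t)$, so that $(H\sinc)(t)=(1-\cos\pi t)/(\pi t)$. As in
\cite{BM15}, the kernel class $\mathcal M(a)$, $a>1$, consists of the continuous
$\phi\in L^1(\R)$ with $\hat\phi=1/a$ on $[-\pi,\pi]$ and $\hat\phi=0$ outside
$[-a\pi,a\pi]$.

Let $\T=\R/\Z$ and $e(x)=\exp(2\pi\iu x)$. The Wiener norm $\|F\|_W$ is
$\frac1{2\pi}\|\hat F\|_1$ for a function on $\R$, and the sum of the moduli of the Fourier
coefficients for a periodic function of one or several variables. It dominates the supremum
norm, is submultiplicative, and is invariant under dilations of $\R$. If $\|F\|_W<\infty$ on
$\R$, then periodizing $\hat F$ shows that $\{F(k)\}$ and $\{(-1)^kF(k)\}$ are the samples
of functions in $\PW_\pi^1$, which are real if $F$ is real. It also shows that piecewise
linear interpolation on an equidistant grid does not increase $\|F\|_W$. On $\R$ and on $\T$
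we have Carlson's inequality
\begin{equation}\label{eq:carlson}
\|F\|_W\le C\bigl(\|F\|_2+\|F\|_2^{1/2}\|F'\|_2^{1/2}\bigr).
\end{equation}

The trapezoid $w$ equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is linear in
between. It satisfies $\|w\|_W\le3$. We put $b_k=1/k$ for $k\ne0$ and $b_0=0$. A
\emph{speed function} is any nonincreasing $\Lambda\colon(0,\infty)\to[1,\infty)$.

\section{Problem Formulation and Discussion}\label{sec:prob}

\subsection{Adaptive Choice of the Threshold}

For $\delta>0$ the threshold function and the uniform quantizer are
\[
\kappa_\delta(x)=x\,\ind[|x|\ge\delta],\qquad
q_\delta(x)=2\delta\sgn(x)\sum_{m\ge0}\ind[|x|\ge(2m+1)\delta],
\]
the latter for real $x$. For $f\in\PW_\pi^1$ they lead to the finite sums
\[
(A_\delta f)(t)=\sum_{k\in\Z}\kappa_\delta(f(k))\sinc(t-k),\qquad
(Q_\delta f)(t)=\sum_{k\in\Z}q_\delta(f(k))\sinc(t-k),
\]
and to their conjugates $\tilde A_\delta f=HA_\delta f$ and
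$\tilde Q_\delta f=HQ_\delta f$.

When it is truncated to $|k|\le N$, the Shannon series converges locally uniformly on
$\PW_\pi^1$ \cite{Brown}, although its peak value can diverge strongly \cite{BF}. The set of
signals with this behavior is studied in \cite{BMT}. For the truncated approximation of any
stable LTI system, the Ces\`aro means converge uniformly \cite[Theorem~5]{BM15}, and at each
fixed time some subsequence converges \cite[Theorem~6]{BM15}.

For thresholding, \cite[Theorem~7]{BM15} gives a signal with
$\|\tilde A_\delta f\|_\infty\to\infty$ as $\delta\to0$. The large values in that example
occur at times that tend to infinity. Unbounded peak errors under oversampling had been found
in \cite{BM10}. The closest earlier results are in \cite{BM12}, where the local error of
$A_\delta f$ is shown to be unbounded for some $f$, and in \cite{BM13}, where the systems
with unbounded thresholded approximations are characterized. To our knowledge, the results
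for a fixed time concern only the limit superior. The analogues of Theorems~6 and~5 of
\cite{BM15} would be positive answers to the following questions.

\medskip\noindent\textbf{Question Q1:}\\
Given $f\in\PW_\pi^1$ and $t\in\R$, can we always find thresholds $\delta_n\to0$ for which
$(A_{\delta_n}f)(t)$ converges to $f(t)$, or at least stays bounded?

\medskip\noindent\textbf{Question Q2:}\\
Do the Ces\`aro means of $(A_\delta f)(t)$ in the variable $1/\delta$ always converge?

\medskip
Both answers are negative. We will also see how fast the divergence can be, whether
oversampling helps for the Hilbert transform, and what role is played by samples of equal
modulus.

\subsection{Reduction to a Single Kernel}

On bounded time intervals, all series under consideration are governed by $\{b_k\}$.

\begin{lemma}\label{le:red}
Fix $\tau>0$, $a>1$, and $\phi\in\mathcal M(a)$. Uniformly for $|t|\le\tau$ and finitely
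supported sequences $c$, the following identities hold up to an error $O(\sup_k|c_k|)$:
\begin{align*}
\sum_kc_k\sinc(t-k)&=-\frac{\sin\pi t}{\pi}\sum_k(-1)^kb_kc_k,\\
\sum_kc_k(H\sinc)(t-k)&=-\frac1\pi\sum_kb_kc_k+\frac{\cos\pi t}{\pi}\sum_k(-1)^kb_kc_k,\\
\sum_kc_k(H\phi)(t-k/a)&=-\frac1\pi\sum_kb_kc_k.
\end{align*}
\end{lemma}

\begin{IEEEproof}
The kernels are bounded, and $1/(t-k)=-b_k+O(k^{-2})$ for $|k|>2\tau$. This gives the first
two identities. For the third we split the kernel as in the proof of
\cite[Theorem~4]{BM15}. Let $\hat v(\omega)=w(2\omega/\pi)$. Integration by parts gives
$(Hv)(t)=1/(\pi t)+O(t^{-2})$. The Fourier transform of $s=H\phi-Hv/a$ is $\hat\phi$ times
$-\iu\sgn(\omega)\bigl(w(\omega/(a\pi))-\hat v(\omega)\bigr)$. This factor is continuous,
piecewise linear, and compactly supported, so it is the transform of an $L^1$ function. Thus
$s$ is integrable and bandlimited, and $\sup_t\sum_k|s(t-k/a)|<\infty$ by Nikol'ski\u{\i}'s
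inequality.
\end{IEEEproof}

\section{Behavior of the Shannon Sampling Series and Its Conjugate}\label{sec:shannon}

Our main result answers Question Q1 for all four series.

\begin{theorem}\label{th:main}
For every speed function $\Lambda$ there are real-valued $f_1,f_2\in\PW_\pi^1$ such that
\[
\lim_{\delta\to0}\frac{|(A_\delta f_1)(t)|}{\Lambda(\delta)}
=\lim_{\delta\to0}\frac{|(Q_\delta f_1)(t)|}{\Lambda(\delta)}=\infty
\]
uniformly on compact subsets of $\R\setminus\Z$, and
\[
\lim_{\delta\to0}\frac{|(\tilde A_\delta f_2)(t)|}{\Lambda(\delta)}
=\lim_{\delta\to0}\frac{|(\tilde Q_\delta f_2)(t)|}{\Lambda(\delta)}=\infty
\]
uniformly on compact subsets of $\R$.
\end{theorem}

The integers must be excluded in the first statement, because the error there is at most
$\delta$. The signals are assembled from functions of the following kind.

\begin{definition}
A \emph{block} is a continuous function $F\colon\R\to[0,3]$ with finitely many linear pieces
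and with compact support in $\R\setminus\{0\}$. For $y\in\R$ we put
\[
G_F(y)=\int_0^\infty\bigl(\ind[F(t)\ge y]-\ind[F(-t)\ge y]\bigr)\frac{\dd t}{t}.
\]
\end{definition}

The function $G_F$ vanishes outside $(0,3]$. It does not change when $F$ is dilated, and it
is additive for blocks with disjoint supports. For $y>0$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int_\R(F-y)_+\frac{\dd t}t=\int_y^\infty G_F,\qquad
\int_\R\kappa_y(F)\frac{\dd t}t=yG_F(y)+\int_y^\infty G_F .
\end{equation}
The central fact is that $G_F$ can be large on a whole interval of thresholds while the norm
of $F$ stays bounded.

\begin{lemma}\label{le:blocks}
There is an absolute constant $C_0$ such that, for every $K\ge1$, each of the following
requirements is met by some block $F$ with $\|F\|_W\le C_0$.
\begin{itemize}
\item[(a)] $|G_F(y)|\ge K$ for all $y\in(1,2]$, $|G_F(y)|\le1$ for all $y>2$, and
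$|\int_y^\infty G_F|\le6$ for all $y$.
\item[(b)] $|\int_1^\infty G_F|\ge K$.
\end{itemize}
\end{lemma}

We prove Lemma~\ref{le:blocks} in Section~\ref{sec:blocks}. The next lemma converts integrals
into sums.

\begin{lemma}\label{le:riemann}
Let $u$ be a positive multiple of a block. As $L\to\infty$ through the reals,
\begin{gather*}
\sum_kb_k\Phi(u(k/L))\to\int_\R\Phi(u)\frac{\dd t}t,\qquad
\sum_k|b_k|\Phi(u(k/L))\to\int_\R\Phi(u)\frac{\dd t}{|t|},\\
\sum_k(-1)^kb_k\Phi(u(k/L))\to0,
\end{gather*}
uniformly over all nondecreasing $\Phi$ on $[0,\infty)$ with $0\le\Phi(x)\le2x$.
\end{lemma}

\begin{IEEEproof}
The function $\Phi(u)$ is at most $2u$ and is monotone on each linear piece of $u$. Hence
$\Phi(u(t))/t$ and $\Phi(u(t))/|t|$ have total variation at most some $V$ independent of
$\Phi$. The first two sums are Riemann sums of these functions, with error at most $V/L$.
Pairing consecutive terms bounds the third sum by $V/L$.
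\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
For $j=1,2,\dots$ let $u_j=2^{-j}F_j$, where $F_j$ comes from Lemma~\ref{le:blocks}(a) with
$K=K_j$ so large that
\[
2^{-j}K_j\ge j\Lambda(2^{-j})+6+2\sum_{i<j}\int_\R u_i\frac{\dd t}{|t|}.
\]
Let $\Phi$ be $\kappa_\delta$ or $q_\delta$. Both are odd, and on $[0,\infty)$ they satisfy
the hypothesis of Lemma~\ref{le:riemann}. Put
\[
\Sigma(\Phi)=\sum_{i\ge1}\int_\R\Phi(u_i)\frac{\dd t}t .
\]
Write $\delta=2^{-j}y$ with $j\ge1$ and $1<y\le2$. The terms with $i\ge j+2$ vanish, since
$u_i<\delta$. For $\Phi=\kappa_\delta$, \eqref{eq:layer} shows that term $j$ has modulus at
least $2^{-j}(K_j-6)$ and that term $j+1$ has modulus at most $5\cdot2^{-j}$. For
$\Phi=q_\delta$ these two terms equal $2\delta G_{F_j}(y)$ and $2\delta G_{F_{j+1}}(2y)$,
because $u_j,u_{j+1}<3\delta$. For $i<j$ we use $\Phi(u_i)\le2u_i$. In both cases the choice
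of $K_j$ yields
\begin{equation}\label{eq:sigma}
|\Sigma(\Phi)|\ge j\Lambda(\delta)\qquad(2^{-j}<\delta\le2^{1-j}).
\end{equation}

Choose $L_j$ so large that the errors in Lemma~\ref{le:riemann} for $u_j$ are at most
$2^{-j}$ and the functions $u_j(\cdot/L_j)$ have disjoint supports. Their sum has Wiener norm
at most $C_0$. With $c_k=\sum_ju_j(k/L_j)$, there are therefore real $f_1,f_2\in\PW_\pi^1$
such that $f_1(k)=(-1)^kc_k$ and $f_2(k)=c_k$. Moreover,
\[
\Bigl|\sum_kb_k\Phi(c_k)-\Sigma(\Phi)\Bigr|\le1,\qquad
\Bigl|\sum_k(-1)^kb_k\Phi(c_k)\Bigr|\le1 .
\]
By Lemma~\ref{le:red}, the two series for $f_1$ equal
$-\pi^{-1}\sin(\pi t)\Sigma(\Phi)+O(1)$, and the two conjugated series for $f_2$ equal
$-\pi^{-1}\Sigma(\Phi)+O(1)$, uniformly in $\delta$ and $|t|\le\tau$. The theorem follows
from \eqref{eq:sigma}.
\end{IEEEproof}

\section{Oversampling with Kernels}\label{sec:over}

We now allow two further kinds of adaptivity. The first is the choice of an oversampling
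factor and a kernel, as in \cite[Theorem~4]{BM15}. The second is the treatment of ties. Call
$E\subset\Z$ \emph{$\delta$-admissible} for a sequence $c$ if
\[
\{k:|c_k|>\delta\}\subset E\subset\{k:|c_k|\ge\delta\}.
\]
These are the sets that arise when one keeps a given number of the largest nonzero samples.

\begin{theorem}\label{th:over}
Let $\Lambda$ be a speed function and $0<\sigma\le\pi$. There is a complex-valued
$f_3\in\PW_\sigma^1$ such that, for all $a>1$, $\phi\in\mathcal M(a)$, and $t\in\R$,
\[
\lim_{\delta\to0}\frac1{\Lambda(\delta)}\min_E
\Bigl|\sum_{k\in E}f_3(k/a)(H\phi)(t-k/a)\Bigr|=\infty .
\]
There is also a complex-valued $f_4\in\PW_\pi^1$ such that, for all $t\notin\Z$,
\[
\lim_{\delta\to0}\frac1{\Lambda(\delta)}\min_E
\Bigl|\sum_{k\in E}f_4(k)\sinc(t-k)\Bigr|=\infty .
\]
Each minimum is over the $\delta$-admissible sets for the respective samples.
\end{theorem}

Corollary~\ref{co:real} below shows that Theorem~\ref{th:over} is false for real signals.
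The proof uses two copies of the previous example, one real and one imaginary, whose jumps
occur at different thresholds.

\begin{IEEEproof}
We keep $u_j$ and $\Sigma$ from the proof of Theorem~\ref{th:main}. Let $\nu_j$ be the image
of the finite measure $u_j(t)\dd t/|t|$ under $u_j$. Its atoms form a finite set
$Y_j\subset(0,3\cdot2^{-j}]$, so $Y=\bigcup_jY_j$ is countable and closed in $(0,\infty)$.
Choose $\theta\in(1,2)$ with $Y\cap\theta Y=\varnothing$, and disjoint open sets
$O_1\supset Y$ and $O_2\supset\theta Y$. Take $\eta_j>0$ so small that the closed
$\eta_j$-neighborhood of $Y_j$ lies in $O_1\cap\theta^{-1}O_2$, and that the nonatomic part
of $\nu_j$ gives mass at most $2^{-j}$ to every interval of length $2\eta_j$. Then
\begin{equation}\label{eq:nu}
\nu_j([y-\eta_j,y+\eta_j])\le2^{-j}\quad\text{if }y\notin O_1\text{ or }\theta y\notin O_2 .
\end{equation}

Fix a Schwartz function $\psi$ with integral $1$ and spectrum in $[-\sigma,\sigma]$, and let
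$C_\psi=\int|\psi(s)|(1+|s|)^{3/2}\dd s$. Put
\[
f^0(t)=\sum_j\bigl(u_j(t/L_j)+\iu\theta u_j(t/L_j')\bigr),\qquad f_3=f^0*\psi\in\PW_\sigma^1.
\]
We choose $L_1,L_1',L_2,L_2',\dots$ successively so large that:
\begin{itemize}
\item all the supports are disjoint;
\item the errors in Lemma~\ref{le:riemann} for $u_j$ are at most $2^{-j}$ for all
$L\ge\min(L_j,L_j')$;
\item $C_\psi(1+|t|)^{-1/2}\le\eta_j$ on the two supports with index $j$;
\item $|(f^0)'(t)|\le(1+|t|)^{-1/2}$ almost everywhere.
\end{itemize}
The last condition can be met because $u_j(\cdot/L)$ has slope $O(1/L)$ and is supported
where $|t|=O(L)$. It implies
\begin{equation}\label{eq:close}
|f_3(t)-f^0(t)|\le C_\psi(1+|t|)^{-1/2}.
\end{equation}

Fix $a\ge1$ and let $E$ be $\delta$-admissible for $\{f_3(k/a)\}$. By \eqref{eq:close}, the
sum $\sum_{k\in E}b_kf_3(k/a)$ differs from $Z=\sum_{k\in E}b_kf^0(k/a)$ by an amount bounded
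independently of $E$ and $\delta$. If $k/a$ lies in the support of $u_j(\cdot/L_j)$, then the
conditions $k\in E$ and $u_j(k/(aL_j))\ge\delta$ agree unless
$|u_j(k/(aL_j))-\delta|\le\eta_j$. The function $x\ind[|x-\delta|\le\eta_j]$ is a difference
of two functions allowed in Lemma~\ref{le:riemann}. Hence
\[
|\re Z-\Sigma(\kappa_\delta)|\le
\sum_j\bigl(3\cdot2^{-j}+\nu_j([\delta-\eta_j,\delta+\eta_j])\bigr),
\]
and by \eqref{eq:nu} this is at most $4$ if $\delta\notin O_1$. In the same way,
$|\im Z-\theta\Sigma(\kappa_{\delta/\theta})|\le4\theta$ if $\delta\notin O_2$. One of the two
cases always applies. Since $\Lambda(\delta/\theta)\ge\Lambda(\delta)$, \eqref{eq:sigma} gives
$\min_E|Z|/\Lambda(\delta)\to\infty$. Lemma~\ref{le:red} now proves the first assertion. The
second follows with $a=1$ and $f_4(k)=(-1)^kf_3(k)$.
\end{IEEEproof}

\section{Behavior of Averages over the Threshold}\label{sec:avg}

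We turn to Question Q2. The Ces\`aro means in the variable $1/\delta$ are
\[
(A_\delta^{\mathrm{soft}}f)(t)=\delta\int_0^{1/\delta}(A_{1/s}f)(t)\dd s
=\sum_k\sgn(f(k))\,(|f(k)|-\delta)_+\sinc(t-k).
\]
Thus they coincide with soft thresholding of the samples.

\begin{theorem}\label{th:soft}
For every speed function $\Lambda$ there is a real-valued $f_5\in\PW_\pi^1$ such that
\[
\limsup_{\delta\to0}\frac{|(A_\delta^{\mathrm{soft}}f_5)(t)|}{\Lambda(\delta)}=\infty
\qquad\text{for all }t\notin\Z .
\]
\end{theorem}

\begin{IEEEproof}
Let $u_j=4^{-j}F_j$, where $F_j$ comes from Lemma~\ref{le:blocks}(b) with
$4^{-j}K_j\ge j\Lambda(4^{-j})+\sum_{i<j}\int u_i\dd t/|t|$. Define $c_k$ from these
functions as in the proof of Theorem~\ref{th:main}, and let $f_5(k)=(-1)^kc_k$. For
$\delta=4^{-j}$ all $u_i$ with $i>j$ lie below the threshold. So \eqref{eq:layer} and
Lemma~\ref{le:riemann} give $|\sum_kb_k(c_k-\delta)_+|\ge j\Lambda(\delta)-1$. It remains to
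apply Lemma~\ref{le:red}.
\end{IEEEproof}

For smooth averages, in contrast, the speed is limited.

\begin{theorem}\label{th:upper}
Let $f\in\PW_\pi^1$ be real-valued, $t\in\R$, and $\rho$ a $C^\infty$ probability density on
$\R$ with support in $[1,2]$. Then
\[
\int_1^2\rho(s)(A_{s\delta}f)(t)\dd s=O\Bigl(\frac1\delta\log\frac1\delta\Bigr)
\qquad(\delta\to0).
\]
The same holds with $A_\delta f$ replaced by $\tilde A_\delta f$, or by
$\sum_k\kappa_\delta(f(k/a))(H\phi)(\cdot-k/a)$ for fixed $a>1$ and $\phi\in\mathcal M(a)$.
\end{theorem}

Smooth nonlinearities do not in general preserve finiteness of the Wiener norm \cite{HKKR},
so a different estimate is needed. We combine the Poisson estimator of an exponential, known
from Monte Carlo simulation \cite{BPRF}, with a version of Goemans' lemma on geometrically
decreasing signed sums \cite{Radzik}.

\begin{IEEEproof}
By Lemma~\ref{le:red} it suffices to bound $\int\rho(s)\sum_kb_k\kappa_{s\delta}(c_k)\dd s$
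when $c_k$ is one of $f(k)$, $(-1)^kf(k)$, and $f(k/a)$. Each of these is the sample sequence
of a real function in $\PW_\pi^1$. Hence $c_k=r\,\E\cos(k\omega+\vartheta)$ for some $r\ge0$
and a random pair $(\omega,\vartheta)$ with $|\omega|\le\pi$.

On $[-\pi,\pi]$ the series $\sum_kb_k\exp(\iu k\omega)$ represents
$B(\omega)=\iu(\pi\sgn\omega-\omega)$. Let $B_0=B\cdot(1-w)$ and
$B_p(\omega)=B(\omega)\bigl(w(2^{p-1}\omega)-w(2^p\omega)\bigr)$ for $p\ge1$. Then $B_p$ is
supported in $2^{-p}\le|\omega|\le2^{2-p}$, and $\sup_p\|B_p\|_W<\infty$ by
\eqref{eq:carlson}. The Fourier coefficients $b_k^{P}$ of $B_0+\dots+B_P$ are summable, tend
to $b_k$ as $P\to\infty$, and satisfy $|\sum_kb_k^Pc_k|\le\pi r$. We claim that, with an
absolute constant $C$,
\begin{equation}\label{eq:exp}
\Bigl|\sum_kb_k^P\exp(\iu\xi c_k)\Bigr|\le C\lambda\log(1+\lambda),\qquad
\lambda=1+\xi^2r^2,\quad\xi\in\R .
\end{equation}

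Let $n$ be a Poisson variable with mean $\lambda$, and let $(\omega_j,\vartheta_j)$ be copies
of $(\omega,\vartheta)$, all independent. The random sequence
\[
Z_k=\prod_{j=1}^n\Bigl(1+\frac{\iu\xi r}{\lambda}\cos(k\omega_j+\vartheta_j)\Bigr)
\]
satisfies $\E Z_k=\exp(\iu\xi c_k)$ and $|Z_k|\le(1+1/\lambda)^n$. Its frequencies, reduced
to $[-\pi,\pi)$, have the form $\sum_j\varepsilon_j\omega_j+2\pi l$ with
$\varepsilon_j\in\{0,\pm1\}$ and $|l|\le n$. Suppose that they meet the supports of at least
$4L$ of the $B_p$. Then we can select $L$ nonzero frequencies, each at least four times as
large in modulus as the next. Their $2^L$ subset sums are distinct, so
\[
2^L\le(2L+1)^n(2nL+1).
\]
Thus only $O((n+1)\log(n+2))$ of the $B_p$ contribute to $\sum_kb_k^PZ_k$, and each
contributes $O((1+1/\lambda)^n)$. Weighting the law of $n$ by $(1+1/\lambda)^n$ gives
$\exp(1)$ times the Poisson law with mean $\lambda+1$. Taking expectations and using
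$\log(n+2)\le\log(\lambda+2)+n/\lambda$, we obtain \eqref{eq:exp}.

Finally, $\int\rho(s)\kappa_{s\delta}(x)\dd s=x-\delta\Psi(x/\delta)$ with a fixed
$\Psi\in C_c^\infty(\R)$. This expression vanishes at all but finitely many $c_k$. The
quantity to be bounded is therefore $\lim_P\sum_kb_k^P(c_k-\delta\Psi(c_k/\delta))$. By
Fourier inversion and \eqref{eq:exp}, its modulus is at most
\[
\pi r+C\delta\int_\R|\hat\Psi(\xi)|\Bigl(1+\frac{\xi^2r^2}{\delta^2}\Bigr)
\log\Bigl(2+\frac{\xi^2r^2}{\delta^2}\Bigr)\dd\xi
=O\Bigl(\frac1\delta\log\frac1\delta\Bigr).
\]
\end{IEEEproof}

\begin{corollary}\label{co:real}
Let $f\in\PW_\pi^1$ be real-valued and $t\in\R$, and consider any of the three series in
Theorem~\ref{th:upper}. For every small $\delta$ there are $\delta'\in[\delta,2\delta]$ and
a $\delta'$-admissible set over which the sum of the series is
$O(\delta^{-1}\log(1/\delta))$.
\end{corollary}

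\begin{IEEEproof}
Start with the samples of modulus at least $2\delta$, and add those with modulus in
$[\delta,2\delta)$ one at a time, in order of decreasing modulus. The resulting sums are
real, change in steps of size $O(\delta)$, and include all values averaged in
Theorem~\ref{th:upper}. One of them is therefore within $O(\delta)$ of the average.
\end{IEEEproof}

In particular, if $\Lambda(\delta)\ge\delta^{-1}\log(1/\delta)$, then the thresholded series
in Theorem~\ref{th:main} must change sign in every interval $[\delta,2\delta]$ with small
$\delta$. They do so when many samples of equal modulus enter at once.

\section{Construction of the Blocks}\label{sec:blocks}

It remains to prove Lemma~\ref{le:blocks}. We first describe the idea. Let
\[
U_n(x)=\frac1n\sum_{l=0}^{n-1}e(lx).
\]
The function $\mu U_n$ has Wiener norm $\mu$, but its typical size is only $\mu/n$. We remove
its frequencies one at a time, at widely separated time scales. Each removal is comparable in
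size to what remains, and changes $G_F$ by about $\mu/n$ in $L^1$. A frequency is removed by
spreading it into a much longer kernel of the same kind. This leaves the Wiener norm
unchanged, and the new kernel can be taken apart in its turn. So the same spectral mass can
be used as often as we like.

\subsection{Transference from a Torus}

Separated time scales are conveniently represented by the coordinates of a torus. We use
Helson's conjugate function for the lexicographic order \cite{Helson} and a substitution of
the kind used by Bourgain \cite{Bourgain}. For a function $\Psi$ on $\T^M$ let
\[
\cH_m\Psi=\int_{\T^{m-1}}\int_0^{1/2}
\bigl(\Psi(x',u,0,\dots,0)-\Psi(x',-u,0,\dots,0)\bigr)\pi\cot(\pi u)\dd u\dd x',
\]
and $\cH=\cH_1+\dots+\cH_M$. We will repeatedly use $\pi\cot\pi u\le1/u$ and
\begin{equation}\label{eq:ind}
\int_\R\bigl|\ind[s\ge y]-\ind[s'\ge y]\bigr|\dd y=|s-s'|.
\end{equation}
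For a real Lipschitz function $X$ on $\T^M$, these show that
$y\mapsto\cH_m\ind[X\ge y]$ is in $L^1(\R)$. We call it the \emph{contribution} of the $m$th
variable, and we write $G_X$ for the sum of all contributions.

\begin{lemma}\label{le:transfer}
Let $X\colon\T^M\to[0,3]$ be Lipschitz with $\|X\|_W<\infty$, and let $\epsilon>0$. There is
a block $F$ with $\|F\|_W\le6\|X\|_W$ and $\|G_F-G_X\|_1\le\epsilon$.
\end{lemma}

\begin{IEEEproof}
For Lipschitz $\Phi$ we have $\int\Phi'G_X=\cH(\Phi\circ X)$ and
$\int\Phi'G_F=\int_0^\infty(\Phi(F(t))-\Phi(F(-t)))\dd t/t$. By duality, we must make these
numbers close uniformly over all $1$-Lipschitz $\Phi$ with $\Phi(0)=0$. All estimates below
are uniform in such $\Phi$.

For $\Psi$ on $\T^M$ put $\Psi^{(n)}(t)=\Psi(n^{M-1}t,\dots,nt,t)$, $t\in\T$. The functional
$\cH$ maps $e(k\cdot x)$ to $\iu\pi$ times the sign of the first nonzero entry of $k$, and
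constants to zero. So $\cH\Pi^{(n)}=\cH\Pi$ for trigonometric polynomials $\Pi$ of degree
less than $n$ in each variable. Let $\Pi$ be the product Fej\'er mean of $\Phi\circ X$ of
degree $n-1$. The remainder $\Phi\circ X-\Pi$ has supremum norm $O(n^{-1}\log n)$. Its
Lipschitz constant is $O(1)$ before the substitution and $O(n^M)$ after it. Splitting the
$u$-integrals at $n^{-M-1}$ gives
\[
\cH(\Phi\circ X^{(n)})-\cH(\Phi\circ X)=O(n^{-1}\log^2n).
\]

Fix a large $n$. For an integer $R\ge2$ let $F_R(t)=X^{(n)}(t)(w(t/R)-w(Rt))$, so that
$\|F_R\|_W\le6\|X\|_W$. For $0\le\lambda\le1$ the function
$\varphi(t,\lambda)=\Phi(\lambda X^{(n)}(t))-\Phi(\lambda X^{(n)}(-t))$ is odd and
$1$-periodic in $t$, and Lipschitz in both variables. The partial fraction expansion of the
cotangent gives $\cH(\Phi\circ X^{(n)})=\int_0^\infty\varphi(t,1)\dd t/t$ as an improper
integral. We compare it with $\int_0^\infty\varphi(t,w(t/R)-w(Rt))\dd t/t$. The integrands
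agree on $[2/R,R]$, and both integrals over $[0,2/R]$ are $O(1/R)$. For an integer $k\ge R$,
both integrals over $[k,k+1]$ are $O(k^{-2})$, since they become zero when $1/t$ and the
second argument of $\varphi$ are replaced by their values at $k$. The total difference is
$O(1/R)$.

Fix a large $R$, and let $F$ be the piecewise linear interpolant of $F_R$ on a fine grid. As
the grid is refined, $F\to F_R$ uniformly, with supports in a fixed compact subset of
$\R\setminus\{0\}$. So $F$ has the required properties.
\end{IEEEproof}

\subsection{The Effect of Spreading One Frequency}

Let $V(u)=\int_0^1e(su)\dd s$. For $|\zeta|=1$ we define elements of $L^1(\dd y)$ by
\begin{align*}
\gamma_n(\zeta,y)&=\int_0^{1/2}\bigl(\ind[\re(\zeta U_n(u))\ge y]
-\ind[\re(\zeta U_n(-u))\ge y]\bigr)\pi\cot(\pi u)\dd u,\\
\gamma(\zeta,y)&=\int_0^\infty\bigl(\ind[\re(\zeta V(u))\ge y]
-\ind[\re(\zeta V(-u))\ge y]\bigr)\frac{\dd u}u .
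\end{align*}
We have $U_n(u/n)\to V(u)$, and $|\im U_n(u/n)|\le\min(2\pi u,1/(2u))$ for $0<u\le n/2$.
After the substitution $u\mapsto u/n$, \eqref{eq:ind} and dominated convergence give
\begin{equation}\label{eq:gamma}
\sup_\zeta\|\gamma_n(\zeta,\cdot)-\gamma(\zeta,\cdot)\|_1\to0 .
\end{equation}
They also show that $\gamma(\zeta,\cdot)$ depends continuously on $\zeta$. By compactness of
the circle,
\begin{equation}\label{eq:uc}
(\zeta,s)\mapsto\gamma(\zeta,\cdot-s)\in L^1(\R)\quad
\text{is bounded and uniformly continuous.}
\end{equation}
Further, $\gamma(\zeta,y)=0$ for $|y|>1$, and $\gamma(\bar\zeta,y)=-\gamma(\zeta,y)$.

Let $\zeta,\zeta_0$ be uniform on the unit circle and $x$ uniform on $[0,1)$, all
independent. Put $I=[1/6,1/3]$ and
\[
S=S(\zeta,\zeta_0,x)=\re\frac{\zeta-\zeta_0}{e(x)-1},\qquad
g_0(y)=\E\bigl(\ind[x\in I]\,\gamma(\zeta,y-S)\bigr).
\]
For $x\in I$ we have $|S|\le2$, so $g_0$ vanishes outside $[-3,3]$. The map
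$(\zeta,\zeta_0,x)\mapsto(\bar\zeta,\bar\zeta_0,-x)$ preserves $S$. Hence
$\E\gamma(\zeta,y-S)=0$, that is,
\begin{equation}\label{eq:compl}
\E\bigl(\ind[x\notin I]\,\gamma(\zeta,y-S)\bigr)=-g_0(y).
\end{equation}

To see that $g_0\ne0$, we compute its first moment. We have
\[
\int_\R y\,\gamma(\zeta,y-S)\dd y=\frac12\int_0^\infty
\Bigl(\bigl(S+\re(\zeta V(u))\bigr)^2-\bigl(S+\re(\zeta\overline{V(u)})\bigr)^2\Bigr)
\frac{\dd u}u .
\]
The average of the difference of squares over $\zeta$ and $\zeta_0$ is
$2\im\bigl(1/(e(x)-1)\bigr)\im V(u)=-\cot(\pi x)\im V(u)$. Therefore
\[
\int_\R yg_0(y)\dd y=-\frac12\int_I\cot(\pi x)\dd x
\int_0^\infty\frac{1-\cos2\pi u}{2\pi u^2}\dd u<0 .
\]
So we can fix $s_0\in[-3,3]$ such that $g=g_0(\cdot+s_0)$ satisfies $\int_0^\infty g\ne0$.
The function $g$ vanishes outside $[-6,6]$. For $0<\mu\le1/48$ we put
\[
p_\mu(s)=g\Bigl(\frac s\mu\Bigr)-g\Bigl(\frac{s+1/2}\mu\Bigr).
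\]
Its two terms are supported in $[-1/8,1/8]$ and $[-5/8,-3/8]$, and $\int p_\mu=0$.

\subsection{Repeated Use of the Same Spectral Mass}

Consider a rooted tree with generations $0,\dots,J$, whose leaves form generation $J$. Number
its nodes breadth first: the root is $1$, then come the children of $1$, then the children
of $2$, and so on. The inner nodes are $1,\dots,d$, and inner node $i$ has $n_i$ children. The
root has weight $\mu_1=1/48$, and each child of $i$ has weight $\mu_i/n_i$. Thus $\mu_i$ is
determined by $n_1,\dots,n_{i-1}$, and
\begin{equation}\label{eq:mass}
\mu_1+\dots+\mu_d=J/48 .
\end{equation}

\begin{lemma}\label{le:tree}
Let $\beta$ be either the function $1+2\operatorname{dist}(\cdot,\Z)$ or the constant $1$ on
$\T$, and let $J\in\N$ and $\epsilon>0$. Suppose that $n_1,n_2,\dots$ are chosen one after
another, each sufficiently large in terms of $\epsilon$ and the earlier ones. Then there is a
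block $F$ with $\|F\|_W\le18$ and
\[
\Bigl\|G_F-\sum_{i=1}^dD_i\Bigr\|_1\le4\epsilon,\qquad
D_i(y)=n_i\int_\T p_{\mu_i}\bigl(n_iy-\lfloor n_i\beta(x_0)\rfloor\bigr)\dd x_0 .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the function on the torus.}
We use variables $x_0$ and $z_0$, a variable $x_j$ for each node $j$, and a variable $z_i$ for
each inner node $i$. They are ordered as $x_0,z_0,x_1,x_2,\dots$, with $z_i$ inserted directly
after the variable of the last child of $i$. We regard them as independent uniform random
variables on $\T$.

The root carries the character $\chi_1=e(z_0)$. The children of $i$ carry the characters
$\chi_ie(lx_i)$, where $l=n_i-1,\dots,0$ in this order. For leaves $j$ we set $n_j=N$, where
$N$ is chosen last. With real trigonometric polynomials $h_i$ on $\T^2$, to be chosen below,
define
\[
X=\beta(x_0)+\re\sum_{j\text{ leaf}}\mu_j\chi_jU_N(x_j)+\sum_{i=1}^dT_i,\qquad
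T_i=\frac{h_i(n_i\beta(x_0),x_i)}{n_i}\cos^{2N}(\pi z_i).
\]

At each inner node we choose first $h_i$, then $n_i$, and then a tolerance
$\eta_i\in(0,1)$. By \eqref{eq:carlson}, $\|e(kn\beta)\|_W=O(\sqrt n)$ for fixed $k$. Also
$\|\cos^{2N}(\pi\,\cdot)\|_W=1$. So, for given $h_i$, all large $n_i$ satisfy
\begin{equation}\label{eq:choice}
\|T_i\|_W\le2^{-i-1}\text{ for all }N,\qquad
\frac{1+\|h_i\|_\infty+\|\nabla h_i\|_\infty}{n_i}
\le2^{-i}\min(\epsilon,\eta_1,\dots,\eta_{i-1}).
\end{equation}
We impose \eqref{eq:choice}, and at the end we take $N\ge\max_i1/\eta_i$. The weights of the
leaves sum to $1/48$, and $\|\beta\|_W\le2$. Hence $X$ is Lipschitz, $0\le X\le3$, and
$\|X\|_W\le3$. By Lemma~\ref{le:transfer}, it suffices to arrange that
$\|G_X-\sum_iD_i\|_1\le3\epsilon$.

\emph{Step 2: the contributions of the variables.}
If the variables of all proper descendants of a node $r$ are zero, then the terms of the leaf
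sum that belong to the subtree of $r$ add up to $\mu_r\chi_rU_{n_r}(x_r)$. If also $x_r=0$,
they add up to $\mu_r\chi_r$.

For each of $x_0,z_0,z_1,\dots,z_d$, the function $X$ is even in that variable once the later
variables are zero. These variables contribute nothing. When computing the contribution of
$x_j$ for an inner node $j$, we \emph{freeze} $T_j$ at its value for $x_j=0$. By
\eqref{eq:ind}, the resulting $L^1$ error is at most $\|\nabla h_j\|_\infty/n_j$. For $j=1$
the frozen function is invariant under $(z_0,x_1)\mapsto(-z_0,-x_1)$ and contributes nothing.
So the contribution of $x_1$ has norm at most $\epsilon$.

Now let $j$ be the child of $i$ with $\chi_j=\chi_ie(lx_i)$, and write $n,\mu,h$ for
$n_i,\mu_i,h_i$. Set all variables after $x_j$ to zero. The leaves are partitioned by the
subtrees of the nodes $i+1,\dots,j$ and of the later children of $i$. These later children
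give
\[
\frac\mu n\re\sum_{l'=0}^{l-1}\chi_ie(l'x_i)=\frac\mu n S(\chi_j,\chi_i,x_i).
\]
After freezing, $X$ therefore takes the form
\[
\beta+\frac{h(n\beta,x_i)}n
+\frac\mu n\Bigl(S(\chi_j,\chi_i,x_i)+\re\bigl(\chi_jU_{n_j}(x_j)\bigr)\Bigr)+R_j ,
\]
where $R_j$ does not depend on $x_j$. It consists of three parts.
\begin{itemize}
\item The terms $\re(\mu_r\chi_rU_{n_r}(x_r))$ with $i<r<j$. Their weights sum to less than
$1$, and $\|U_{n_r}\|_2=n_r^{-1/2}\le\sqrt{\eta_i}$.
\item The terms $T_r$ with $r>i$. By \eqref{eq:choice}, their moduli sum to at most $\eta_i$.
\item The terms $T_r$ with $r<i$. Here $z_r$ precedes $x_j$, and
$\E\cos^{2N}(\pi z_r)\le N^{-1/2}\le\sqrt{\eta_i}$.
\end{itemize}
Thus $\E|R_j|\le3\sqrt{\eta_i}$. Up to an error of norm at most $\eta_i$, the contribution of
$x_j$ is
\[
\E\,\gamma_{n_j}\Bigl(\chi_j,\frac{ny-n\beta-h(n\beta,x_i)-nR_j}\mu
-S(\chi_j,\chi_i,x_i)\Bigr),
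\]
and $n_j\ge1/\eta_i$. By \eqref{eq:gamma} and \eqref{eq:uc}, we can choose $\eta_i$, depending
only on $n$, $\mu$, and $2^{-i}\epsilon$, so that the total contribution of the children of
$i$ is within $2^{-i}\epsilon$ in $L^1$ of
\begin{equation}\label{eq:ideal}
\sum_{l=0}^{n-1}\E\,\gamma\Bigl(\chi_ie(lx_i),\frac{ny-n\beta-h(n\beta,x_i)}\mu
-S(\chi_ie(lx_i),\chi_i,x_i)\Bigr).
\end{equation}

\emph{Step 3: the choice of $h_i$ and $n_i$.}
Expression \eqref{eq:ideal} involves no later choices. In it, $\beta$, $\chi_i$, and $x_i$ are
independent, and $\chi_i$ is uniform on the circle. Write $n\beta=k+v$ with
$k=\lfloor n\beta\rfloor$. For the first choice of $\beta$, the variables $k$ and $v$ are
independent and uniform on $\{n,\dots,2n-1\}$ and $[0,1)$. For the second, $k=n$ and $v=0$. In
both cases the law of $v$ does not depend on $n$, and \eqref{eq:ideal} equals
$n\,\E\bar\Gamma_n(ny-k)$, where $\bar\Gamma_n=\frac1n\sum_{l=0}^{n-1}\Gamma_l$ and
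\[
\Gamma_l(s)=\E\,\gamma\Bigl(\zeta_0e(lx),\frac{s-v-h(v,x)}\mu
-S(\zeta_0e(lx),\zeta_0,x)\Bigr).
\]

For $l\ge1$ we may replace $x$ by $x^{(l)}=(\lfloor lx\rfloor+\vartheta)/l$, where $\vartheta$
is a further independent uniform variable on $[0,1)$. Indeed, $x^{(l)}$ is again uniform. We
have $x^{(l)}\to x$, and $\zeta=\zeta_0e(lx^{(l)})=\zeta_0e(\vartheta)$ is uniform and
independent of $(\zeta_0,x,v)$. By \eqref{eq:uc} and dominated convergence, $\Gamma_l$
converges in $L^1$ to
\[
\Gamma^h(s)=\E\,\gamma\Bigl(\zeta,\frac{s-v-h(v,x)}\mu-S(\zeta,\zeta_0,x)\Bigr),
\]
and hence so does $\bar\Gamma_n$.

For $h^*(v,x)=-v-\mu s_0-\frac12\ind[x\notin I]$, the definition of $g_0$ and
\eqref{eq:compl} give $\Gamma^{h^*}=p_\mu$. Real trigonometric polynomials approximate $h^*$
in probability for the law of $(v,x)$. By \eqref{eq:uc}, we can therefore choose $h=h_i$ with
$\|\Gamma^h-p_\mu\|_1<2^{-i}\epsilon$. Then $\|\bar\Gamma_n-p_\mu\|_1<2^{-i}\epsilon$ for all
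large $n$. The map $\Gamma\mapsto n\,\E\Gamma(n\cdot-k)$ is a contraction of $L^1$, so
\eqref{eq:ideal} is within $2^{-i}\epsilon$ of $D_i$. The errors from Steps 2 and 3 add up to
at most $3\epsilon$.
\end{IEEEproof}

\subsection{From Most Thresholds to All Thresholds}

The following lemma will repair a small set of bad thresholds. Like the examples in
\cite{BM15}, it uses nested trapezoids.

\begin{lemma}\label{le:repair}
Let $0=y_0<\dots<y_n=3$, and let $P$ take the real value $P_i$ on $(y_{i-1},y_i]$. There is a
block $F$ with $G_F=P$ on $(0,3]$ and $\|F\|_W\le C(1+\|P\|_1)$, where $C$ is absolute.
\end{lemma}

\begin{IEEEproof}
Choose $a_i^\pm>0$ with $\log(a_i^+/a_i^-)=P_i$ and
$2\max_\pm a_{i+1}^\pm\le\min_\pm a_i^\pm$, and let $0<2r\le\min_\pm a_n^\pm$. Put
$w_i(t)=w(t/a_i^\pm)$ for $\pm t\ge0$, and
\[
F(t)=\sum_{i=1}^n(y_i-y_{i-1})w_i(t)-3w(t/r).
\]
This is a block. For $y=y_{i-1}+s(y_i-y_{i-1})$ with $0<s\le1$, the set $\{F\ge y\}$ is
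$[-(2-s)a_i^-,(2-s)a_i^+]$ with a symmetric interval around $0$ removed. Hence $G_F(y)=P_i$.

Changing $a_i^+$ by a factor of at most $2$ changes $w_i$ by a dilate of a $1$-Lipschitz
function supported in $[1,4]$. Such a function has bounded Wiener norm by
\eqref{eq:carlson}. Starting from the symmetric trapezoid, we obtain
$\|w_i\|_W\le C(1+|P_i|)$. Summing over $i$ proves the norm estimate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:blocks}]
For (b), apply Lemma~\ref{le:tree} with $\beta=1$ and $\epsilon=1$. Then
$D_i(y)=n_ip_{\mu_i}(n_i(y-1))$, so $\int_1^\infty D_i=\mu_i\int_0^\infty g$. By
\eqref{eq:mass},
\[
\Bigl|\int_1^\infty G_F\Bigr|\ge\frac J{48}\Bigl|\int_0^\infty g\Bigr|-4 ,
\]
which exceeds $K$ for large $J$.

For (a), let $\Theta=K+3$ and $\epsilon=1/(16\Theta^2)$. The function
$\alpha(\xi)=\int_\R(1-\cos(\xi g(y)))\dd y$ takes values in $[0,24]$. Since $g\ne0$, Fubini's
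theorem shows that it is positive almost everywhere. So we can fix $J$ with
\[
\int_{-1}^1\exp(-J\alpha(\xi)/24)\dd\xi\le\epsilon .
\]
Apply Lemma~\ref{le:tree} with $\beta=1+2\operatorname{dist}(\cdot,\Z)$. Now
\[
D_i(y)=\sum_{k=n_i}^{2n_i-1}p_{\mu_i}(n_iy-k).
\]
This function vanishes for $y>2$, and $|\int_y^\infty D_i|\le\|p_{\mu_i}\|_1/n_i$ for all $y$.
We require $n_i$ to be so large that the last bound is at most $2^{-i}$.

Let $\varphi_i(\xi)=\int_1^2\exp(\iu\xi(D_1+\dots+D_i))\dd y$ and $\varphi_0=1$. On
$[1,2-1/n_i]$, the value $D_i(y)$ is the $1$-periodization of $p_{\mu_i}$ at $n_iy$. Fej\'er's
lemma \cite[Ch.~II]{Zygmund} states that $\int_1^2u(y)v(ny)\dd y\to\int_1^2u\int_0^1v$ for
integrable $u$ and bounded $1$-periodic $v$. With the earlier choices fixed, it gives
\[
\varphi_i(\xi)\to\varphi_{i-1}(\xi)\bigl(1-2\mu_i\alpha(\xi)\bigr)\qquad(n_i\to\infty)
\]
for every $\xi$. By dominated convergence, we may also require the two sides to differ by at
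most $2^{-i}\epsilon$ in $L^1[-1,1]$. Since $0\le1-2\mu_i\alpha\le\exp(-2\mu_i\alpha)$,
\eqref{eq:mass} yields $\int_{-1}^1|\varphi_d|\le2\epsilon$.

Put $D=\sum_iD_i$. We use Esseen's smoothing argument. The function
$s\mapsto\Theta\int(1-\Theta|\xi|)_+\exp(\iu\xi s)\dd\xi$ is nonnegative, and it is at least
$1/2$ for $|s|\le\Theta$. Substituting $s=D(y)$ and integrating over $[1,2]$, we find
\begin{equation}\label{eq:small}
|\{y\in[1,2]:|D(y)|\le\Theta\}|\le4\Theta\epsilon .
\end{equation}

Let $F_1$ be the block from Lemma~\ref{le:tree}, so that $\|G_{F_1}-D\|_1\le4\epsilon$. On
$(0,3]$ the function $G_{F_1}$ is a difference of bounded, monotone, left-continuous
functions. So there is a left-continuous step function $P_0$ with $|G_{F_1}-P_0|\le1$
everywhere on $(0,3]$. Let $Y=\{y\in(1,2]:|P_0(y)|<K+1\}$. At each point of $Y$, either
$|D|\le\Theta$ or $|G_{F_1}-D|>1$. By \eqref{eq:small}, $|Y|\le8\Theta\epsilon$.

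Define $P=2(K+1)$ on $Y$, $P=-P_0$ on $(2,3]$, and $P=0$ elsewhere. Since $D=0$ on $(2,3]$,
\[
\|P\|_1\le16\Theta^2\epsilon+1+4\epsilon\le3 .
\]
Lemma~\ref{le:repair} provides a block $F_2$ with $G_{F_2}=P$ and absolutely bounded norm.
Dilate it so that its support misses that of $F_1$, and let $F=F_1+F_2$. Then
$G_F=G_{F_1}+P$ has modulus at least $K$ on $(1,2]$ and at most $1$ on $(2,\infty)$. Finally,
$|\int_y^\infty G_F|\le1+4\epsilon+3\le6$ for all $y$.
\end{IEEEproof}

\section{Discussion}

\subsection{Truncation and Thresholding}

The convergent subsequence in \cite[Theorem~6]{BM15} comes from two properties of truncation
by index: the Ces\`aro means converge, and consecutive partial sums are close to each other.
Thresholding has neither property. Theorem~\ref{th:soft} shows that the means can be
unbounded, and Theorems~\ref{th:main} and~\ref{th:upper} together exhibit arbitrarily large
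jumps. Adding the samples one at a time restores the second property. By
Theorem~\ref{th:over}, this does not prevent strong divergence for complex signals.

\subsection{Final Remarks and Future Work}

Our speeds are measured in terms of $\delta$. In terms of the number $N$ of retained samples,
all series considered here are $O(\log N)$ by Lemma~\ref{le:red}. We have not determined the
best speed of pointwise strong divergence on that scale.

We also do not know whether a real signal can satisfy $(A_\delta f)(t)\to+\infty$, or whether
Theorem~\ref{th:over} holds for real signals with $\Lambda=1$. Theorem~\ref{th:upper} and
Corollary~\ref{co:real} show only that such divergence cannot be faster than
$\delta^{-1}\log(1/\delta)$. Their proofs would exclude it altogether if the right-hand side
of \eqref{eq:exp} could be replaced by $C(1+|\xi|r)$.

\end{document}
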